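# Do Large Batches Protect Vertical Logistic Regression? Full Recovery in a Near-Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vertical logistic regression (VLR) in which an honest-but-curious party sees only its own mini-batch gradients. Hu et al. (2022) showed that this party can recover a one-dimensional feature, or the labels under small initialization, if the batch size $s$ is at most its own feature dimension $p$. We lift all three restrictions. Let the victim hold $q$ features of $n\ge512(q+1)$ records, and let the batches be random with $s\le n/3$. For almost every dataset and every initialization, $O(nq\log n/\min\{s,p\})$ gradients determine, with high probability, all labels exactly and all features up to one orthogonal transformation. This ambiguity is unavoidable, and the number of iterations is optimal up to the logarithm. For independently sampled batches, we also give a polynomial-time attack that uses more iterations. Finally, we show that full recovery fails when large batches are kept fixed.

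## 1 Introduction

In vertical federated learning (VFL), organizations holding different attributes of the same people train one model together. For logistic regression, the usual protocols encrypt all per-sample values and release to each party only its share of the batch gradient.

Hu et al. [1] analyzed what this share reveals. A party with $p$ features receives $p$ linear equations in the $s$ per-sample residuals of a batch, and can solve them when $s\le p$. Under this condition they recover the other party's feature up to sign if it is one-dimensional (their Theorem 3.5). They also recover the labels seen early in training if the initialization is small (Theorem 4.8). For higher dimensions, they prove that an orthogonal transformation of the features is undetectable (Theorem 3.6). Their attacks with $s>p$ need either a featureless label party or an active adversary.

Three natural protections against a passive party thus remain: large batches, several features, and large initialization. We show that even together they do not stop the gradients from determining the data. Our contributions are as follows.

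- **Full recovery (Theorem 3.4).** After $O(q\max\{1,s/p\}\log n)$ epochs of random batches, the attacker's gradients determine every label. They also determine the victim's features and model trajectory up to one orthogonal matrix. This holds for either party, any initialization and any nonzero learning rates, even if $p=1$ and $s=n/3$.
- **Matching hardness (Theorem 3.5).** Recovering the features requires $\Omega(q\max\{1,s/p\})$ epochs under every batch schedule.
- **An efficient attack (Theorem 4.1).** With independent batches of any size $s<n$, a polynomial-time algorithm estimates the victim's Gram matrix. It also finds all labels, provided that the victim's features do not linearly separate them.

Theorem 3.4 is information-theoretic: it shows that a polynomial system has a unique solution up to symmetry, and gives no fast solver. As in [1], gradients are exact real numbers. The attacks of [1] remain faster where they apply.

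Section 2 fixes the model, and Section 3 proves recovery and hardness. Section 4 gives the efficient attack, Section 5 discusses a partial countermeasure, and Section 6 concludes.

### 1.1 Related Works

**Privacy Leakage of Federated Learning.** Li et al. [2] derive equations for the victim's Gram matrix when $s\le p$, a condition they enforce by adding fake features. Liu et al. [3] prove label recovery under a similar rank condition and treat larger batches empirically. Ye et al. [4] reconstruct binary features from per-sample outputs. Jiang et al. [5] infer labels from batch gradients when the attacker's features cluster by class. We know of no earlier guarantee of passive feature recovery in this model for $s>p$.

The idea that changing subsets can undo aggregation comes from horizontal federated learning [6, 7], and So et al. [6] propose fixed groups as a remedy. The difficulty here is that the summands move at every step, according to the unknown data.

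**Tools.** Lemma A.1 combines the Bézout approach to zero patterns of polynomials [8, 9] with the device of guessing an online learner's mistake times [10]. The subspace estimates in Lemma 3.2 are in the spirit of Odlyzko [11]. Lemma 3.3 follows the generic viewpoint on matrix completion [12, 13]. Section 4 adapts the idea of estimating Markov parameters in bilinear system identification [14].

## 2 Preliminaries

### 2.1 Vertical Logistic Regression

Record $i\in[n]$ has features $x_i=(a_i,b_i)$ and a label $y_i\in\{\pm1\}$. Party $A$ holds $a_i\in\mathbb R^q$ and $y_i$, and Party $B$ holds $b_i\in\mathbb R^p$, where $p,q\ge1$. The matrices $X,X_A,X_B$ have rows $x_i,a_i,b_i$. The parameter splits accordingly as $\theta_t=(u_t,v_t)$.

**Mini-batch Gradient Descent.** We use the first-order Taylor approximation of the sigmoid, as in [1]. With learning rates $\eta_t\ne0$, $c_t=\eta_t/(4s)$ and batches $S_t$ of size $s$, the update is
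$$\theta_t=\theta_{t-1}-c_t\sum_{j\in S_t}f_{j,t-1}x_j,\qquad f_{j,t}=x_j^\top\theta_t-2y_j,\qquad 1\le t\le T.\tag{1}$$

**Batch Sampling.** Under *independent sampling*, the $S_t$ are independent uniform $s$-subsets of $[n]$. Under *reshuffling*, each epoch cuts a fresh uniform permutation into $m=n/s$ batches. In both cases, given the past, $S_{t+1}$ is a uniform $s$-subset of a *pool* $P_t$. The pool is $[n]$ in the first case, and the records still unused in the epoch in the second. A time $t<T$ is *free* if $|P_t|\ge2s$.

**Data Assumption.** Fix $\theta_0$ and the learning rates, and let $k_0$ be the countable field they generate over $\mathbb Q$. Call $X$ *generic* if its entries are algebraically independent over $k_0$. This holds almost surely under the assumption of [1] that $X$ has a density. The labels may depend on $X$ arbitrarily. A random initialization independent of the data and batches is handled by conditioning.

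### 2.2 Threat Model

**Passive Adversarial Model.** Party $B$ follows the protocol. It knows $X_B$, $v_0$, $q$, the batches and the learning rates. Up to a public factor, its local gradient is
$$\nabla_t=\sum_{j\in S_t}f_{j,t-1}b_j .$$

**Adversary's Objective.** A *candidate* is a choice of $a_j'\in\mathbb R^q$, $y_j'\in\{\pm1\}$ and $u_0'\in\mathbb R^q$. It is *consistent* if substituting it for $A$'s input leaves $\nabla_1,\dots,\nabla_T$ unchanged. The attacker wants to know that every consistent candidate is essentially the truth.

A consistent candidate produces the true $v_t$ and some trajectory $u_t'$. Its *discrepancies*
$$\delta_{j,t}=(a_j'^\top u_t'-2y_j')-(a_j^\top u_t-2y_j)$$
therefore satisfy
$$\sum_{j\in S_{t+1}}\delta_{j,t}\,b_j=0\qquad(0\le t<T).\tag{2}$$

An attack by Party $A$ is the same problem with the feature blocks exchanged and the labels known. With more parties, we merge everyone except the attacker into one victim. Hence it suffices to treat $B$ attacking $A$.

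## 3 Privacy Analysis for Both Parties

When $s>p$, Eq. (2) no longer forces the discrepancies in a batch to vanish. Our first lemma shows that it forces most discrepancies to vanish, because a family with few parameters cannot cancel in many random batches. Define the *weight*
$$\operatorname{wt}(\delta)=\sum_{t\text{ free}}\big|\{j\in P_t:\delta_{j,t}\ne0\}\big|,$$
and put $r=\min\{s,p\}$.

**Lemma 3.1.** *Let $X$ be generic. For each $t$, let $\delta_t:\mathbb R^N\to\mathbb R^n$ be a polynomial map of degree at most $D\ge1$, determined by $S_1,\dots,S_t$. For any $\lambda>0$, with probability at least $1-4(n^2TD)^Ne^{-\lambda}$, every $z$ for which $\delta(z)$ satisfies (2) has $\operatorname{wt}(\delta(z))\le6n\lambda/r$.*

For the next two lemmas, fix $\rho\in(0,1)$ and set
$$w=4(q+1),\qquad \Lambda=\ln(n/\rho),\qquad T=\lceil2^{24}nq\Lambda/r\rceil .$$
Assume that $X$ is generic and $n\ge128w$. Assume also independent sampling with $s\le n/2$, or reshuffling with $m\ge3$.

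The iterates are functions of the data. Nevertheless, many groups of them behave like independent variables.

**Lemma 3.2.** *There is a deterministic set of $M\ge T/256$ times, called probes, no two consecutive. For each probe $t$, both $t$ and $t+1$ are free, $|P_t|\ge31n/32$ and $|P_{t+1}|\ge2n/3$. With probability at least $1-\rho/2$:*

*(a) each record lies outside $P_t$ for at most $M/8$ probes $t$;*

*(b) there are at least $M/(2w)$ disjoint sets $W$ of $w$ probes, called windows. Each has a set $J$ of $2w$ records such that all coordinates of $u_t,u_{t+1}$ $(t\in W)$ and $a_i$ $(i\notin J)$ are jointly algebraically independent over $k_0$.*

Both proofs are deferred to Appendix A. We next show that a candidate with few discrepancies in a window is, for the most part, the truth in other coordinates.

**Lemma 3.3.** *Let $W$ be a window, and suppose that at most $nw/16$ of the numbers $\delta_{i,t}$, $i\in[n]$, $t\in W$, are nonzero. Then there are an invertible matrix $\Gamma$, a vector $\gamma$, and sets $Z\subseteq W$, $I\subseteq[n]$ with $|Z|\ge13w/16$ and $|I|\ge2n/3$, such that*
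$$u_t'=\Gamma u_t+\gamma\quad(t\in Z),\qquad \Gamma^\top a_i'=a_i,\quad y_i'-\tfrac12\gamma^\top a_i'=y_i\quad(i\in I).$$

*Proof.* Let $I$ consist of the records outside $J$ with at most $w/4$ nonzero discrepancies in $W$. Then $|I|\ge3n/4-2w\ge2n/3$. Obtain $Z$ by deleting from $W$ the times at which more than half of $I$ has nonzero discrepancy. At most $3w/16$ times are deleted. For $i\in I$, let $E_i=\{t\in Z:\delta_{i,t}\ne0\}$.

Write $\tilde a_i=(a_i,y_i)$ and $\tilde u_t=(u_t,-2)$, and likewise for the candidate. Let $L,L'\subseteq\mathbb R^Z$ be the row spaces of the matrices with columns $\tilde u_t$ and $\tilde u_t'$, $t\in Z$. Any $q+1$ of the $\tilde u_t$ are linearly independent. Thus $\dim L=q+1$, and a nonzero vector of $L$ has at most $q$ zeros.

Put $C=L+L'$ and $\kappa=\dim C-(q+1)$, so that $\kappa\le q+1$. We claim that $\kappa=0$. Suppose that $\kappa\ge1$.

Let $C_i$ be the space of vectors in $C$ supported on $E_i$, and let $d_i=\dim C_i$. Choose $o\in I$ maximizing $d_i$, and a set $Y$ of $d_o$ coordinates on which restriction is injective on $C_o$. Vectors in $C_o+C_i$ have at least $13w/16-w/2>q$ zeros. This space therefore meets $L$ trivially and has dimension at most $\kappa$. Also $\dim(C_o\cap C_i)\le|Y\cap E_i|$. Hence
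$$d_o+d_i\le\kappa+|Y\cap E_i|.$$
Each time in $Z$ belongs to at most half of the sets $E_i$. The mean $\bar d$ of the $d_i$ therefore satisfies $d_o+\bar d\le\kappa+d_o/2$. Since $\bar d\le d_o$, we get $\bar d\le2\kappa/3$.

Choose a space $L''$ of dimension $q+1$ with $L'\subseteq L''\subseteq C$. For $i\in I$, the definition of $\delta$ gives
$$(\tilde a_i^\top\tilde u_t)_{t\in Z}\in L''+C_i.\tag{3}$$
As $L+L''=C$, this imposes $\dim C-\dim(L''+C_i)\ge\kappa-d_i$ independent linear equations on $\tilde a_i$. Since $y_i\ne0$, the last column of their coefficient matrix is a combination of the others. So they are also independent affine equations on $a_i$.

Let $k_1$ be generated over $k_0$ by the coordinates of $u_t$, $t\in W$. To specify $C$, adjoin the entries of $\kappa$ further basis vectors. To specify $L''$, adjoin the coefficients of $\kappa$ equations in the resulting basis. This adjoins at most $\kappa w+\kappa(q+1+\kappa)\le2\kappa w$ numbers, and all equations (3) are defined over the new field. The $q|I|$ coordinates of the $a_i$, $i\in I$, are algebraically independent over $k_1$. Comparing transcendence degrees,
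$$q|I|\le2\kappa w+\sum_{i\in I}(q-\kappa+d_i)\le2\kappa w+q|I|-\kappa|I|/3 .$$
Thus $|I|\le6w$, a contradiction.

So $L'\subseteq L$, that is, $\tilde u_t'=\Xi\tilde u_t$ on $Z$ for some matrix $\Xi$. For $i\in I$, the vector $\Xi^\top\tilde a_i'-\tilde a_i$ is orthogonal to more than $q$ of the $\tilde u_t$, so it is zero. These $\tilde a_i$ span $\mathbb R^{q+1}$, so $\Xi$ is invertible. Its last row is $(0,\dots,0,1)$, since it preserves the last coordinate of a spanning set. Writing its other rows as $(\Gamma,-\gamma/2)$ completes the proof. ∎

We can now prove the main theorem. Once most records are correct, the candidate lies in a smaller family. Applying Lemma 3.1 to that family excludes the remaining errors.

**Theorem 3.4 (Full recovery).** *Let $n\ge512(q+1)$. Use independent sampling with $s\le n/2$, or reshuffling with $s\le n/3$. Fix any initialization, nonzero learning rates and labels, and any generic $X$. If*
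$$T\ge2^{24}\,\frac{nq}{\min\{s,p\}}\,\ln\frac n\rho,$$
*then with probability at least $1-\rho$ over the batches, every consistent candidate satisfies*
$$y_i'=y_i,\qquad a_i'=Qa_i,\qquad u_t'=Qu_t\qquad\text{for all }i,t,$$
*for some orthogonal matrix $Q$.*

*Proof.* More iterations only remove candidates, so take $T=\lceil2^{24}nq\Lambda/r\rceil$. Then $T\le(n/\rho)^5$ and $M\ge2^{16}nq\Lambda/r$.

*Step 1: a weight bound for every set of wrong records.* For a nonempty $K\subseteq[n]$ of size $k$, let $\mathcal F_K$ consist of the real tuples $((\hat a_j,\hat y_j)_j,\hat u_0,H)$ with
$$(\hat a_j,\hat y_j)=(a_j,y_j)\quad(j\notin K),\qquad \operatorname{rank}(H-\mathrm{Id})\le2k .$$
Each tuple has the trajectory
$$\hat u_t=\hat u_{t-1}-c_tH\sum_{j\in S_t}(\hat a_j^\top\hat u_{t-1}+b_j^\top v_{t-1}-2\hat y_j)\,\hat a_j,\tag{4}$$
where $v_t$ is the true iterate. Its discrepancies are defined as for a candidate.

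Write $H-\mathrm{Id}$ as a product of a $q\times2k$ and a $2k\times q$ matrix. The family then has $N=k(q+1)+q+4kq\le7kq$ parameters. Each step of (4) raises the degree by at most four, so we may take $D=4T$. This gives $n^2TD\le e^{13\Lambda}$.

Apply Lemma 3.1 with $\lambda=94kq\Lambda$. The failure probabilities, summed over all $K$, are at most $\sum_{k\ge1}4n^ke^{-3k\Lambda}\le\rho/2$. Outside this event, for all $K$, every member of $\mathcal F_K$ satisfying (2) has
$$\operatorname{wt}(\delta)\le564\,knq\Lambda/r\le kM/64.\tag{5}$$
From now on assume (5) and the conclusions of Lemma 3.2, and fix a consistent candidate.

*Step 2: most records are correct.* The candidate lies in $\mathcal F_{[n]}$ with $H=\mathrm{Id}$. By (5), for some window $W$ the times $t,t+1$ $(t\in W)$ contribute at most $nw/32$ to its weight. At most $nw/32$ pairs $(i,t)$ with $t\in W$ have $i\notin P_t$. Hence Lemma 3.3 applies. Put
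$$\hat a_j=\Gamma^\top a_j',\quad \hat y_j=y_j'-\tfrac12\gamma^\top a_j',\quad \hat u_t=\Gamma^{-1}(u_t'-\gamma),\quad H=(\Gamma^\top\Gamma)^{-1}.$$
These quantities satisfy (4) and have the same discrepancies as the candidate.

Let $K=\{j:(\hat a_j,\hat y_j)\ne(a_j,y_j)\}$ and $k=|K|\le n/3$. For $j\notin K$ we have $\delta_{j,t}=a_j^\top(\hat u_t-u_t)$. Any $q$ of the $a_j$ are linearly independent, so
$$\hat u_t\ne u_t\quad\Longrightarrow\quad|\{j:\delta_{j,t}\ne0\}|\ge2n/3-q.\tag{6}$$

*Step 3: $\operatorname{rank}(H-\mathrm{Id})\le2k$.* By (6), if $t\in W$ and $\hat u_{t+1}\ne u_{t+1}$, then time $t+1$ contributes at least $n/3-q\ge n/4$ to the weight. There are thus at most $w/8$ such probes. Consequently at least $11w/16\ge q$ probes $t\in Z$ have both $\hat u_t=u_t$ and $\hat u_{t+1}=u_{t+1}$.

For these $t$, the summands with $j\notin K$ agree in (1) and (4) at step $t+1$. Subtracting the two updates gives
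$$(H-\mathrm{Id})(u_{t+1}-u_t)\in H\operatorname{span}\{a_j,\hat a_j:j\in K\}.$$
These increments span $\mathbb R^q$ by Lemma 3.2(b), which proves the rank bound.

*Step 4: no record is wrong.* Suppose that $k\ge1$. By Step 3, our tuple lies in $\mathcal F_K$. For $j\in K$, consider the nonzero affine function
$$\ell_j(u)=(\hat a_j-a_j)^\top u-2(\hat y_j-y_j).$$
In each window it vanishes at no more than $q\le w/4$ of the $u_t$. The windows contain at least $M/2$ probes. By Lemma 3.2(a), at least $3M/8-M/8=M/4$ probes therefore satisfy $\ell_j(u_t)\ne0$ and $j\in P_t$.

Each probe $t$ contributes at least $|\{j\in K\cap P_t:\ell_j(u_t)\ne0\}|$ to the weight. Indeed, if $\hat u_t=u_t$, then $\delta_{j,t}=\ell_j(u_t)$. Otherwise (6) gives a contribution of at least $2n/3-q-n/32\ge k$. So the weight is at least $kM/4$, contradicting (5).

*Step 5: conclusion.* Now $K$ is empty, so $H=\mathrm{Id}$ by Step 3. Thus $Q=\Gamma$ is orthogonal, $a_j'=Qa_j$, and $y'-y=\frac12X_AQ^\top\gamma$. Since $X_A$ is generic and $n>q$, it has full column rank and its column space contains no nonzero integer vector. Hence $y'=y$ and $\gamma=0$.

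Finally, each step multiplies $\hat u-u$ by $\mathrm{Id}-c_t\sum_{j\in S_t}a_ja_j^\top$. The determinant of this matrix is a polynomial in $X_A$ with constant term $1$, so it is nonzero. As $\hat u_t=u_t$ on $Z$, equality holds at all times. ∎

By [1, Theorem 3.6], the matrix $Q$ cannot be removed. For $q=1$, the theorem gives recovery up to sign, as in [1, Theorem 3.5], without the condition $s\le p$. A dimension count shows that the number of iterations is nearly optimal.

**Theorem 3.5 (Hardness).** *Let $n\ge q$ and $T<nq/(2\min\{s,p\})$. For every batch schedule and almost every $X$, some consistent candidate has features that are not an orthogonal transform of the true ones. This holds even if $y$ and $u_0$ are known.*

*Proof.* Fix everything except $X_A$. Each $\nabla_t$ lies in $\operatorname{span}\{b_j:j\in S_t\}$, so the polynomial map $X_A\mapsto(\nabla_t)_{t\le T}$ has rank at most $Tr$. Its rank is locally constant almost everywhere. At such a point, its fiber is locally a manifold of dimension at least $nq-Tr>q(q-1)/2$. An orbit of the orthogonal group has dimension at most $q(q-1)/2$, and cannot contain this manifold. ∎

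## 4 Polynomial-time Attack

The dependence on the batches can also be exploited directly. Correlating a gradient with its own batch isolates a residual. Correlating it with the previous batch as well isolates the effect of one record on another, which reveals their inner product.

Use independent sampling with $1\le s<n$ and a constant rate $\eta$, and put $c=\eta/(4s)$. Let $\theta^*=(u^*,v^*)$ minimize $\|X\theta-2y\|_2$, and let $f^*=X\theta^*-2y$. Suppose that, for a known $\tau\in(0,1)$ and all $i$,
$$\tau\le\eta\le2,\quad\|\theta_0\|\le1/\tau,\quad\|x_i\|\le1,\quad\|b_i\|\ge\tau,\quad|f_i^*|\ge\tau,\quad X^\top X/n\succeq\tau\,\mathrm{Id}.\tag{7}$$
For generic data in the unit ball with $n>p+q$, and $0<\eta\le2$, this holds for some $\tau>0$.

**Algorithm 1 (Correlation attack of Party $B$).**

1. Set $\psi_{i,t}=n/s$ if $i\in S_t$, and $\psi_{i,t}=-\frac{n(s-1)}{s(n-s)}$ otherwise.
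2. Set $F_{i,t}=\psi_{i,t}\,b_i^\top\nabla_t/\|b_i\|^2$ and $\chi_{ij,t}=\psi_{j,t}F_{i,t+1}-F_{i,t}/s$.
3. Average $F_{i,t}$, $\chi_{ij,t}$ and $v_{t-1}$ over $1\le t<T$, obtaining $\bar F_i$, $\bar\chi_{ij}$ and $\bar v$.
4. Output $\hat G_{ij}=-\bar\chi_{ij}/(c\bar F_j)-b_i^\top b_j$.
5. By linear programming, minimize $\|\hat G\alpha+X_B\bar v-2y'-\bar F\|_\infty$ over $\|\alpha\|_1\le2/\tau^2$ and $y'\in[-1,1]^n$. Output the labels $\operatorname{sign}(y')$.

**Theorem 4.1.** *Assume (7) and let $\varepsilon,\rho\in(0,1)$. With $T=\operatorname{poly}(n/(\tau\varepsilon\rho))$ iterations, the following holds with probability at least $1-\rho$. For all $i,j$, we have $|\hat G_{ij}-a_i^\top a_j|\le\varepsilon$. If moreover*
$$\max_iy_ia_i^\top\omega\ge\tau\|\omega\|\qquad\text{for all }\omega\in\mathbb R^q,\tag{8}$$
*then every output label is correct.*

Condition (8) says quantitatively that $A$'s features do not linearly separate the labels. The proof is in Appendix B.

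## 5 Countermeasure

Both attacks use changing batches. In analogy with [6], the parties could partition the records once and reuse the blocks. This rules out full recovery.

**Proposition 5.1.** *Suppose that every batch is a block of one fixed partition, $s\ge p+3$ and $n\ge q+2$. For almost every $X$ and every $T$, the gradients do not determine $X_A$ up to an orthogonal transformation.*

*Proof.* Choose a plane $\Pi\subset\mathbb R^n$ supported on one block and orthogonal to $y$ and the columns of $X_B$. Let $O$ rotate $\Pi$ by a small nonzero angle and fix $\Pi^\perp$. Replacing $X_A$ by $OX_A$ preserves $\sum a_ja_j^\top$, $\sum a_jb_j^\top$ and $\sum y_ja_j$ on each block, and hence all gradients.

If the Gram matrix $X_AX_A^\top$ were preserved too, it would commute with $O$. It would then map $\Pi=\operatorname{range}(O-\mathrm{Id})$ into $\Pi\cap\operatorname{range}(X_A)$. For almost every $X_A$ this intersection is zero while $X_A^\top\Pi\ne0$, a contradiction. ∎

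In particular, Theorem 3.4 cannot extend to $s=n$. Proposition 5.1 is not a privacy guarantee, since labels or block statistics may still leak.

## 6 Conclusion

With random batches, the local gradients of VLR determine everything except an orthogonal transformation. Raising the batch size above $p$ multiplies the required number of epochs by about $s/p$, and leaves the required number of iterations unchanged up to a logarithmic factor. We have not optimized the constants. It remains open whether this rate can be attained in polynomial time, and whether recovery holds for reshuffling with exactly two batches per epoch.

## A Omitted Proofs from Section 3

We use Bézout's inequality [8] in the following form. Let $V\subseteq\mathbb C^N$ be an irreducible variety, and let $g$ have degree at most $D$ and not vanish identically on $V$. Then the irreducible components of $V\cap\{g=0\}$ have dimension $\dim V-1$ and total degree at most $D\deg V$.

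**Lemma A.1.** *Let $L\ge2$. There is a randomized predictor that receives at most $L$ polynomials of degree at most $D$ in $N$ variables, one at a time, and announces "zero" or "nonzero" after each. For every $z\in\mathbb C^N$, all announcements are correct at $z$ with probability at least $\frac14(LD)^{-N}$. The polynomials may depend on earlier announcements.*

*Proof.* The predictor keeps an irreducible variety $V$, initially $\mathbb C^N$. If $g$ vanishes on $V$, it announces "zero". Otherwise, for each component $V'$ of $V\cap\{g=0\}$, with probability $\deg V'/(LD\deg V)$ it announces "zero" and moves to $V'$. With the remaining probability, at least $1-1/L$, it announces "nonzero" and stays.

Follow a run in which all announcements are correct and $z\in V$ throughout. Each move lowers the dimension, so there are at most $N$ moves. Their probabilities telescope to at least $(LD)^{-N}$. The other steps contribute at least $(1-1/L)^L\ge1/4$. ∎

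**Proof of Lemma 3.1.** We show that a solution of large weight would let the predictor guess too many fair bits. Run it with $L=n^2T$ and independent coins. At each free time $t$, show it the polynomials $\delta_{j,t}$, $j\in P_t$. Let $R_t$ be the set of indices announced nonzero, and put $\pi=|R_t|/|P_t|$.

For an integer $h\le s$, generate $S_{t+1}$ as follows. Draw a uniform list of $s+h$ distinct records of $P_t$, forming $h$ pairs $(i_k,i_k')$ and a remainder $S^\circ$. Draw fair bits $\xi_k$, and add to $S^\circ$ the record $i_k$ if $\xi_k=1$ and $i_k'$ otherwise.

We construct a test, showing at most $n^2$ polynomials in all at time $t$, with two properties:

- (i) Given the past and $R_t$, it passes with probability at most $\exp(-r|R_t|/(6n))$.
- (ii) It passes whenever all announcements are correct at some $z$ satisfying (2).

*Case $p\ge2$.* Take $h=\min\{s,\lfloor p/2\rfloor\}\ge r/3$. The $2h$ paired vectors $b_j$ are linearly independent. Let $\zeta_k$ be a linear functional equal to $1$ on $b_{i_k}$ and $0$ on the other paired vectors. Applied to (2), it gives
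$$\xi_k\delta_{i_k,t}(z)+g_k(z)=0,\qquad g_k=\sum_{j\in S^\circ}\zeta_k(b_j)\delta_{j,t}.$$
For each $k$ with $i_k\in R_t$, show $g_k$, and guess $\xi_k=1$ exactly when the announcement is "nonzero". The test passes if all guesses are right. This gives (ii).

The guesses do not depend on the current bits. Thus the test passes with probability $\mathbb E\,2^{-|\{k:i_k\in R_t\}|}$. A convex function of a sample sum has no larger mean without replacement than with replacement [15, Theorem 4]. So this probability is at most $(1-\pi/2)^h$, which gives (i).

*Case $p=1$.* Put $\mu_j=b_j\delta_{j,t}$, and show all differences $\mu_i-\mu_j$ within the pool. The test fails if the announcements do not describe the zeros and equalities of any vector. Otherwise they divide the pool into classes, and $R_t$ is the union of the nonzero classes. Take $h=s$, and call a pair *split* if its members lie in different classes.

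If some pair is split, let $k$ be the first, and reveal all bits except $\xi_k$. Show the sum of the $\mu_j$ over the batch obtained with $\xi_k=1$. Guess $\xi_k=1$ exactly when the announcement is "zero", and pass if the guess is right. If instead all $2s$ records lie in one nonzero class, the test fails. In all other cases it passes.

Property (ii) holds because a split pair yields two different sums, and a batch inside one nonzero class violates (2).

For (i), consider the event $i_1\in R_t$, which has probability $\pi$. Call a list in this event *idle* if no pair is split but more than one class occurs. In an idle list, let $k$ be the first pair outside the class of $i_1$, and exchange $i_1'$ with $i_k'$. The new list lies in the same event and has a split pair. This map is injective, since $k$ can be read off from $i_1,\dots,i_s$. So with probability at least $\pi/2$, the list lies in the event and is not idle. The test then fails with conditional probability at least $1/2$. It passes with probability at most $1-\pi/4$, proving (i).

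*Conclusion.* Let
$$\mathcal Y=\prod_{t\text{ free}}\mathbf 1[\text{test }t\text{ passes}]\,e^{r|R_t|/(6n)}.$$
By (i), $\mathbb E\mathcal Y\le1$. Condition on all batches, lists and bits, and suppose that some solution $z$ has weight above $6n\lambda/r$. By Lemma A.1 and (ii), $\mathcal Y>e^\lambda$ with conditional probability at least $\frac14(LD)^{-N}$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.2.** Under reshuffling, let $E=\lfloor T/m\rfloor\ge2^{23}\Lambda$. Choose the probes as follows:

- for independent sampling, the odd $t\le T-2$;
- for reshuffling with $m\ge32$, the times $em+j$ with $0\le e<E$ and odd $j\le m/32$;
- for reshuffling with $3\le m<32$, the times $em$ with $1\le e<E$.

In the second case each complete epoch has at least $m/128$ probes. In all cases $M\ge T/256$, and the stated pool bounds hold.

*Part (a).* Only the second case has $P_t\ne[n]$ at a probe. There, a record is missing at some probe of an epoch with probability at most $1/32$, independently across epochs. By Hoeffding's inequality, this happens in more than $E/8$ epochs with probability at most $e^{-E/64}\le\rho/(4n)$. A union bound gives (a) with probability at least $1-\rho/4$.

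*Part (b).* Regard (1) as a polynomial recursion in the data. Let $\varphi_{j,t}$ be $f_{j,t}$ specialized to $X_A=0$ and $b_j=(\beta_j,0,\dots,0)$, where the $\beta_j$ are indeterminates. Its constant term is $-2y_j\ne0$. Over the field $\mathbb F=\mathbb R(\beta)$, with $\mathbf e_j$ the standard basis, define
$$\nu_t=\sum_{\sigma\le t}c_\sigma\sum_{j\in S_\sigma}\varphi_{j,\sigma-1}\mathbf e_j\in\mathbb F^n.$$
At this specialization, $\partial u_t/\partial a_j=-\nu_{t,j}\,\mathrm{Id}$.

Suppose that the $2w$ vectors $\nu_t,\nu_{t+1}$ $(t\in W)$ are linearly independent. Let $J$ index a nonzero maximal minor. Then the polynomial map
$$X\mapsto\big((u_t,u_{t+1})_{t\in W},\,(a_i)_{i\notin J},\,X_B\big)$$
has a nonzero Jacobian determinant. Its coordinates are therefore algebraically independent polynomials over $k_0$, and their values at a generic $X$ are algebraically independent too. It remains to find enough such sets $W$.

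Scan the probes in order. Accept $t$ into the current window if adding $\nu_t,\nu_{t+1}$ preserves linear independence, and start a new window after $w$ acceptances. Let $V$ be the span of the vectors collected before the one being tested, so that $\dim V<2w$. We show that each new vector falls in $V$ with conditional probability at most $1/16$.

First consider a time $t$ with $|P_{t-1}|-s+1\ge n/2$. Condition on the earlier batches and on the first $s-1$ members of $S_t$. Then $\nu_t=\nu^\circ+c_t\varphi_{j,t-1}\mathbf e_j$, with $\nu^\circ$ fixed and $j$ uniform among at least $n/2$ records. The space $V+\mathbb F\nu^\circ$ contains at most $2w$ standard basis vectors. Thus $\Pr(\nu_t\in V)\le4w/n\le1/16$. This covers both vectors of a probe in the first two cases, and the second vector in the third.

It remains to treat the end $t$ of an epoch when $3\le m<32$. Condition on $S_1,\dots,S_{t-2}$. This fixes $V$, because $m\ge3$, and also fixes $U=S_{t-1}\cup S_t$. For a fixed $\nu^\circ$,
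$$\nu_t=\nu^\circ+\sum_{j\in S_t}(c_t\varphi_{j,t-1}-c_{t-1}\varphi_{j,t-2})\,\mathbf e_j .$$
Every coefficient in this sum is nonzero. If $c_t\ne c_{t-1}$, its constant term is nonzero. Otherwise its lowest-degree part is $2c_t^2\beta_j\sum_{i\in S_{t-1}}y_i\beta_i$. Hence $\nu_t\in V$ implies that $S_t$ is the support of a vector in the projection of $V+\mathbb F\nu^\circ$ to $\mathbb F^U$.

This projection has dimension at most $2w\le s/2$, since $s>n/32\ge4w\ge32$. The zero set of one of its vectors is determined by a maximal independent set of coordinate functionals vanishing on it. Counting these sets gives
$$\Pr(\nu_t\in V)\le\binom{2s}{s}^{-1}\sum_{i\le s/2}\binom{2s}{i}\le(2s+1)2^{-0.37s}\le\frac1{16}.$$

Each probe is thus accepted with conditional probability at least $7/8$. By the Azuma–Hoeffding inequality, at least $3M/4$ are accepted, except with probability $e^{-M/32}\le\rho/4$. As $r\le n/2$, we have $M\ge2^{17}q\Lambda\ge4w$. The accepted probes therefore fill at least $M/(2w)$ windows. ∎

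## B Omitted Proof from Section 4

**Proof of Theorem 4.1.** Below, "poly" denotes a quantity bounded by a fixed polynomial in $n/\tau$.

*The trajectory.* Put $\Delta_t=\theta_t-\theta^*$, $h=\eta/4\le1/2$ and $\Sigma=X^\top X/n$. Let $\Sigma_t$ and $\zeta_t$ be the averages of $x_jx_j^\top$ and $f_j^*x_j$ over $S_t$. Then
$$\Delta_t=\Delta_{t-1}-h(\Sigma_t\Delta_{t-1}+\zeta_t).$$
We have $\Sigma_t^2\preceq\Sigma_t$, $\mathbb E\Sigma_t=\Sigma$, $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le\|f^*\|^2/n\le4$. Expanding the square gives
$$\mathbb E\|\Delta_t\|^2\le(1-h\tau)\,\mathbb E\|\Delta_{t-1}\|^2+8h^2.$$
Since $\|\theta^*\|\le2/\sqrt\tau$, it follows that $\sup_t\mathbb E\|\Delta_t\|^2\le\mathrm{poly}$. Summing the recursion,
$$\Sigma\sum_{t=1}^{T-1}\Delta_{t-1}=\frac{\Delta_0-\Delta_{T-1}}h-\sum_{t=1}^{T-1}\big((\Sigma_t-\Sigma)\Delta_{t-1}+\zeta_t\big).$$
The last sum consists of martingale differences. So the average iterate is within $\mathrm{poly}/\sqrt T$ of $\theta^*$ in $L^2$.

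*The Gram matrix.* Direct computation gives $|\psi_{i,t}|\le n$, $\mathbb E\psi_{i,t}=1/s$ and $\mathbb E[\psi_{i,t}\mathbf 1_{j\in S_t}]=\mathbf 1_{i=j}$. Write $\mathbb E_{t-1}$ for conditioning on the first $t-1$ batches. By (1),
$$\mathbb E_{t-1}F_{i,t}=f_{i,t-1},\qquad \mathbb E_{t-1}\chi_{ij,t}=\mathbb E_{t-1}[\psi_{j,t}f_{i,t}]-f_{i,t-1}/s=-c\,x_i^\top x_j\,f_{j,t-1}.$$
After subtracting these conditional means, terms at least two steps apart are orthogonal, and all have second moment at most poly. Hence $\bar F_i$, $\bar\chi_{ij}$ and $\bar v$ are within $\mathrm{poly}/\sqrt T$ in $L^2$ of $f_i^*$, $-c\,x_i^\top x_jf_j^*$ and $v^*$.

Put $\varepsilon_0=\min\{\varepsilon,\tau^3/16\}$, and note that $|cf_j^*|\ge\tau^2/(4n)$. By Chebyshev's inequality and a union bound, a polynomial $T$ makes the errors of all $\hat G_{ij}$, all $\bar F_i$ and $\bar v$ at most $\varepsilon_0$, with probability at least $1-\rho$.

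*The labels.* By (8), the convex hull of the $y_ia_i$ contains the ball of radius $\tau$ about the origin. Thus $u^*=X_A^\top\alpha^*$ for some $\alpha^*$ with $\|\alpha^*\|_1\le2/\tau^2$.

For a feasible $(\alpha,y')$, put $\omega=X_A^\top\alpha-u^*$. The objective differs from $\|X_A\omega-2(y'-y)\|_\infty$ by at most $\varepsilon_1=4\varepsilon_0/\tau^2\le\tau/4$. The latter expression vanishes at $(\alpha^*,y)$, so it is at most $2\varepsilon_1$ at a minimizer.

Since $y_i(y_i'-y_i)\le0$, we obtain $y_ia_i^\top\omega\le2\varepsilon_1$ for all $i$. Now (8) gives $\|\omega\|\le2\varepsilon_1/\tau$. Therefore $|y_i'-y_i|\le\varepsilon_1(1+1/\tau)\le1/2$, and every sign is correct. ∎
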